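\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Reg}{\operatorname{Reg}}
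\newcommand{\ML}{\textup{\texttt{PML-GLUCB}}}

\title{How Much Forced Exploration Do Optimistic Best Responses Need
in Online Price Competition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ sellers who post prices simultaneously for $T$ rounds under unknown generalized linear demands, with strongly concave revenues and contractive best responses. \citet{bbss} proposed that each seller maximize an upper confidence bound on its revenue against the rivals' last prices, and stated an $\widetilde O(\sqrt T)$ regret bound that needs no exploration phase. We show that this bound is false: in markets satisfying all their assumptions, the policy locks into a price cycle and has linear regret. We then determine how far optimistic best responses can be improved. We allow any confidence bounds that hold with probability $1-T^{-\gamma}$, for fixed $\gamma\ge1$, and never exceed the largest revenue possible under a known compact convex parameter set. We also allow $M\le T/4$ \emph{forced} rounds in expectation, in which prices are arbitrary. For fixed $N\ge3$, in the worst case over markets and parameter sets, the optimal regret is (i) of exact order $\sqrt{T\log T}+T\min\{1,\log T/(M+1)\}$ if the lengths of the price intervals are bounded below, and (ii) $\widetilde\Theta(T/\sqrt{M+1})$ if they are unrestricted. The lower bounds hold even if the sellers pool their data. For $N=2$, a single forced round suffices for regret $O(\sqrt T\log T)$.
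\end{abstract}

\section{Introduction}

A seller who does not know its demand has to vary its price in order to learn it. Under competition more is required: the price must vary \emph{relative to the rivals' prices}, or else own-price and cross-price effects cannot be told apart. Policies for sequential price competition usually secure this variation with an initial phase of random prices \citep{lego,sconcave}. Such a phase is unattractive in practice, and the bandit literature offers a standard substitute, optimism in the face of uncertainty.

\citet{bbss} brought this substitute to price competition. Under their policy, \ML, each seller maximizes an upper confidence bound (UCB) on its revenue against the prices that its rivals posted last. Their main theorem states that every seller then has regret $O(N^2\sqrt T\log T)$, so that no forced exploration is needed. This raises two questions.
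\begin{enumerate}[itemsep=1pt,leftmargin=1.5em]
\item The price vector that a seller evaluates optimistically is generally not the one that is posted, because the rivals move too. \emph{Does optimism still produce informative prices?}
\item If it does not, one may try better confidence bounds, a short warm start, or occasional random prices. \emph{How many non-optimistic rounds does the best such repair need?}
\end{enumerate}

The answer to the first question is no, and the stated regret bound fails. We answer the second in the minimax sense, for all valid confidence bounds that respect a known convex parameter set. With three or more sellers and price intervals of fixed length, $\widetilde O(\sqrt T)$ regret requires $\widetilde\Omega(\sqrt T)$ forced rounds. Up to logarithms, this is \emph{the whole budget of an explore-then-commit policy}. With two sellers, one forced round is enough.

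\subsection{Related Literature and Main Idea}

\textbf{Demand learning in competitive environments.}
\citet{lego} obtain regret of optimal order $\sqrt T$ under linear demand by estimating first and optimizing afterwards. \citet{sconcave} treat unknown $s$-concave links, also with an exploration phase. The closest work to ours is \citet{bbss}, whose model and benchmark we adopt. The familiar $\Omega(\sqrt T)$ lower bounds in pricing rest on an uninformative price at which the candidate demand curves cross \citep{broder,keskin}, and we borrow this device. Those bounds apply to all policies, so they do not distinguish optimism from forced exploration.

\textbf{Correlated experimentation.}
\citet{hansen} observed that independent UCB sellers can synchronize their experiments, and \citet{douglas} study this effect for bandit learners in a prisoner's dilemma. \citet{light} and \citet{wu} analyze the bias that correlated prices cause when rivals are omitted from the demand model. In these works the harm comes from misspecification. Our sellers observe every price and fit the correct model, and their confidence bounds remain valid.

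\textbf{Limits of optimism.}
For a single learner, optimism can be suboptimal because it avoids informative actions that are known to be poor \citep{endopt,hao}. It can also stall when the reward is not the observed quantity \citep{protected}. Our mechanism is different. Each seller does choose an informative experiment, and the rivals' simultaneous experiments cancel it. We know of no earlier lower bound on the number of non-optimistic rounds in this setting. Our remedies use classical ideas from learning in games, namely random inertia \citep{marden} and the splitting of two-player best-response dynamics into two alternating sequences \citep{bischi}.

\textbf{\underline{Main idea}: an uninformative cycle that repairs itself.}
Suppose that a seller knows its demand when it matches its rivals, but not how many customers a price gap would move. When the rivals are expensive, it hopes that customers are price-sensitive, and it undercuts. When they are cheap, it hopes that customers are loyal, and it raises its price. If all sellers reason in this way, they move down together and then up together, and no price gap is ever observed.

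One such cycle does not give a general lower bound, since a single intervention might break it for good. With two sellers, a suitable intervention does. We construct a market of three sellers in which the cycle attracts \emph{every} trajectory, so that it is self-stabilizing in the sense of \citet{dijkstra}. The third seller overreacts whenever the first two disagree, and this pulls both of them to the same side. An arbitrary intervention therefore buys only a bounded amount of information.

\subsection{Contributions}

All results concern a fixed number of sellers, under the smoothness, concavity and contraction assumptions of Section~\ref{sec:setting}.

\textbf{(1) Linear regret of \ML.}
Take any market in which the sellers share a price interval $[\underline p,\bar p]$ with $\underline p\ge3\bar p/4$, a starting price, and a lower bound on the slopes of their links. For all but countably many fixed regularization parameters and all large $T$, \ML{} ends up alternating between the two extreme prices, whatever demands it observes. A random warm start of length $n$, between a constant and $T/2$, still leaves regret $\widetilde\Omega(T/\sqrt n)$ on a suitably narrow interval (Theorem~\ref{thm:pml}).

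\textbf{(2) The trade-off between regret and forced exploration.}
For $N\ge3$ we determine the minimax regret of the optimistic policies of Definition~\ref{def:opt} with $M\le T/4$ forced rounds (Theorem~\ref{thm:main}). The bounds match up to constants when interval lengths are bounded below, and up to a factor $\sqrt{\log T}$ otherwise. In the latter case $\widetilde O(\sqrt T)$ regret requires $\widetilde\Omega(T)$ forced rounds. The hard parameter sets are segments whose length depends on $T$ and $M$.

\textbf{(3) Decentralized repairs.}
We prove an elliptical potential lemma for simultaneous moves under random inertia (Lemma~\ref{lem:epl}). For $N=2$, we show that one skipped update gives regret $O(\sqrt T\log T)$ (Theorem~\ref{thm:two}), so the restriction $N\ge3$ above is necessary.

\textbf{Notation.}
Let $[N]=\{1,\dots,N\}$, let $\one$ be the all-ones vector, and let $\mathbf e_i$ be the $i$-th unit vector. The vector $(x,\p_{-i})$ is $\p$ with its $i$-th entry replaced by $x$. We write $\|\cdot\|$ for the Euclidean norm and $\|\p\|_V^2=\p^\top V\p$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $N$ and on the quantities $B,\gamma,d$ introduced below. A tilde on $O$, $\Omega$ or $\Theta$ also hides powers of $\log T$.

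\textbf{Organization of the paper.}
Section~\ref{sec:setting} sets up the model and defines optimistic policies. Section~\ref{sec:algo} recalls \ML{} and describes our repairs. Section~\ref{sec:regret} states the results and outlines the arguments, and Section~\ref{sec:limits} lists what remains open. Full proofs are in the appendix.

\section{Problem Setting}\label{sec:setting}

In each round $t=0,1,\dots,T$, seller $i\in[N]$ posts a price $p_i^{(t)}\in\mathcal P_i=[\underline p_i,\bar p_i]$. It then observes the whole vector $\p^{(t)}\in\mathcal P=\prod_i\mathcal P_i$ and its own demand $y_i^{(t)}$. Given the past and $\p^{(t)}$, this demand has density $\exp\{yu-A_i(u)\}$ with respect to a fixed measure, where $u=\langle\bt_{i,0},\p^{(t)}\rangle$. Its mean is therefore $\mu_i(u)$, where $\mu_i=A_i'$ is the link. The parameter $\bt_{i,0}$ is an unknown point of a known set $\Theta_i\subset\mathbb R^N$. A \emph{market} consists of the price intervals, the demand families and the sets $\Theta_i$. We collect all regularity constants in one number $B\ge2$.

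\begin{assumption}[Bounded parameters and smooth links]\label{as:smooth}
For each $i$, we have $\mathcal P_i\subseteq[0,B]$, and $\Theta_i$ is compact and convex. Every $\bt\in\Theta_i$ has $\|\bt\|\le B$ and $i$-th entry at most $-1/B$. The link satisfies $\mu_i'\le B$ on $\mathbb R$. On the interval $\{\langle\bt,\p\rangle:\bt\in\Theta_i,\ \p\in\mathcal P\}$ it satisfies $0\le\mu_i\le B$, $\mu_i'\ge1/B$ and $|\mu_i''|\le B$.
\end{assumption}

\citet{bbss} also require $\Theta_i$ to be the product of a range for the own-price coefficient and a set of cross-price coefficients. We allow general convex sets, so that a seller may know, for example, its demand at equal prices. The lower bounds in Theorem~\ref{thm:main} use this freedom. Theorem~\ref{thm:pml} does not.

\begin{example}[Hotelling-type demand]\label{ex:hot}
Let $N\ge2$ and $\mathcal P_i=[1-D,1+D]$ with $0<D\le1/7$, and let
\[
y_i=1-p_i+\tfrac1{N-1}\textstyle\sum_{j\ne i}p_j+\eta_i,
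\]
where the $\eta_i$ are independent standard normal variables. Here $\mu_i(u)=1+u$, and we take for $\Theta_i$ a small box around the true parameter. The best-response operator defined below is $\frac12$-Lipschitz with fixed point $\one$. All assumptions of \citet{bbss} hold.
\end{example}

\subsection{Regret and Nash equilibrium}

Write $\rev_i(x\mid\p_{-i};\bt)=x\,\mu_i(\langle\bt,(x,\p_{-i})\rangle)$, and omit $\bt$ when it equals $\bt_{i,0}$. Let $\Gamma_i(\p_{-i})$ maximize $\rev_i(\cdot\mid\p_{-i})$ over $\mathcal P_i$, and put $\bG(\p)=(\Gamma_i(\p_{-i}))_{i\in[N]}$. The instantaneous, individual and total regrets are
\begin{gather*}
r_i(\p)=\rev_i(\Gamma_i(\p_{-i})\mid\p_{-i})-\rev_i(p_i\mid\p_{-i}),\\
\Reg_i(T)=\E\sum_{t=1}^Tr_i(\p^{(t)}),\qquad \Reg(T)=\sum_{i\in[N]}\Reg_i(T).
\end{gather*}
Since $N$ is fixed, $\Reg(T)$ and $\max_i\Reg_i(T)$ have the same order.

\begin{assumption}[Concavity and contraction]\label{as:contr}
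Each $\rev_i(\cdot\mid\p_{-i})$ is $(1/B)$-strongly concave on $\mathcal P_i$, and $\bG$ is $(1-1/B)$-Lipschitz in the Euclidean norm.
\end{assumption}

The Nash equilibrium $\p^\star$ is then the unique fixed point of $\bG$, and
\begin{equation}\label{eq:basic}
r_i(\p)\ge\frac{(p_i-\Gamma_i(\p_{-i}))^2}{2B},\qquad
\sum_ir_i(\p)\ge\frac{\|\p-\p^\star\|^2}{2B^3}.
\end{equation}
We call a market \emph{regular} if Assumption~\ref{as:smooth} holds and Assumption~\ref{as:contr} holds for every parameter in $\prod_i\Theta_i$.

\subsection{Optimistic policies}

Let $\overline{\rev}_i(x\mid\p_{-i})=\max_{\bt\in\Theta_i}\rev_i(x\mid\p_{-i};\bt)$ be the largest revenue that is possible a priori. Fix a confidence parameter $\delta\in(0,1)$.

\begin{definition}\label{def:opt}
Suppose that in each round $t\ge1$, each seller uses past observations and external randomness to form a continuous \emph{index} $U_i^{(t)}:\mathcal P_i\to\mathbb R$ and to choose a price. Round $t$ is \emph{forced} if some seller's price does not maximize its index. The joint policy is \emph{$M$-optimistic} if the following hold for every parameter in $\prod_j\Theta_j$ and every seller $i$.
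\begin{enumerate}[label=(O\arabic*),itemsep=1pt]
\item With probability at least $1-\delta$, $U_i^{(t)}(x)\ge\rev_i(x\mid\p_{-i}^{(t-1)})$ for all $t$ and $x$.
\item $U_i^{(t)}(x)\le\overline{\rev}_i(x\mid\p_{-i}^{(t-1)})$ for all $t$ and $x$.
\item The expected number of forced rounds is at most $M$.
\end{enumerate}
\end{definition}

\begin{remark}[Scope of the definition]
The starting prices, the timing of forced rounds and the prices posted in them are arbitrary and may be adaptive. Warm starts, $\varepsilon$-greedy steps and skipped updates are all covered. Some condition like (O2) is needed, since otherwise any policy could be made optimistic by inflating its index at the desired price. Condition (O2) holds whenever the index is the largest revenue over a confidence set inside $\Theta_i$, however that set is built. Any valid index satisfies it after truncation at $\overline{\rev}_i$. \ML{} does not truncate, so we analyze it separately.
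\end{remark}

Unless stated otherwise, $\delta=T^{-\gamma}$ for a fixed $\gamma\ge1$. For $d\ge0$ define
\[
\mathfrak R_d(T,M)=\sup_{\text{markets}}\ \inf_{M\text{-optimistic policies}}\ \sup_{\text{parameters}}\ \Reg(T),
\]
where the first supremum is over regular markets with $N$ sellers whose price intervals all have length at least $d$.

\section{Algorithms}\label{sec:algo}

Both algorithms use the penalized score
\[
\Psi_i^{(t)}(\bt)=\sum_{s=0}^t\bigl\{y_i^{(s)}-\mu_i(\langle\bt,\p^{(s)}\rangle)\bigr\}\p^{(s)}-\lambda\bt .
\]
We include round $0$ in all sums, as Algorithm~1 of \citet{bbss} does for its design matrix.

\textbf{The policy \ML.}
Its inputs include $\lambda>0$, lower and upper bounds $c_{\mu_i},L_{\mu_i}$ on $\mu_i'$, and a bound $B_{\theta_i}$ on the norm of the parameter. Let $V_i^{(t)}=(\lambda/c_{\mu_i})I+\sum_{s\le t}\p^{(s)}\p^{(s)\top}$, and let $W_i^{(t)}$ be its inverse. The estimate $\widetilde\bt_i^{(t)}$ minimizes $\|\Psi_i^{(t)}(\bt)\|_{W_i^{(t)}}$ over $\|\bt\|\le B_{\theta_i}$. The price $p_i^{(t+1)}$ maximizes
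\begin{equation}\label{eq:pml}
x\ \longmapsto\ \rev_i(x\mid\p_{-i}^{(t)};\widetilde\bt_i^{(t)})+\rho_i^{(t)}\,x\,\|(x,\p_{-i}^{(t)})\|_{W_i^{(t)}}.
\end{equation}
The only property of the radius that we use is $\rho_i^{(t)}\ge(2L_{\mu_i}^2/c_{\mu_i})\sqrt{2\log(T/\delta)}$, which follows from equation (10) of their paper.

\textbf{Optimistic pricing with a timing rule.}
For our upper bounds we use standard confidence sets \citep{filippi,abbasi}. Put $\lambda=NB^2$, $V^{(t)}=\lambda I+\sum_{s\le t}\p^{(s)}\p^{(s)\top}$ and $W^{(t)}=(V^{(t)})^{-1}$. Let $\widehat\bt_i^{(t)}$ minimize $\|\Psi_i^{(t)}(\bt)\|_{W^{(t)}}$ over $\Theta_i$, and set
\begin{gather}
\rho=2B\Bigl(\sqrt{B\{2\log(1/\delta)+N\log(T+2)\}}+B\sqrt\lambda\Bigr),\qquad
\mathcal C_i^{(t)}=\{\bt\in\Theta_i:\|\bt-\widehat\bt_i^{(t)}\|_{V^{(t)}}\le\rho\},\nonumber\\
U_i^{(t)}(x)=\max_{\bt\in\mathcal C_i^{(t-1)}}\rev_i(x\mid\p_{-i}^{(t-1)};\bt).\label{eq:index}
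\end{gather}
Algorithm~\ref{alg} combines this index with one of three timing rules. No seller uses another seller's demands, link or parameter set.

\begin{algorithm}[h]
\caption{Optimistic pricing with a timing rule (seller $i$)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} post any $p_i^{(0)}\in\mathcal P_i$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Form the index \eqref{eq:index} and a maximizer $\widehat p_i^{(t)}$. Then apply the common timing rule.
\STATE $\bullet$ \textbf{Warm start of length $n$.} If $t\le n$, post $\bar p_i$ when $t\equiv i \pmod{N+1}$ and $\underline p_i$ otherwise. If $t>n$, post $\widehat p_i^{(t)}$.
\STATE $\bullet$ \textbf{Inertia $\varepsilon$.} Using an independent coin, post $p_i^{(t-1)}$ with probability $\varepsilon$ and $\widehat p_i^{(t)}$ otherwise.
\STATE $\bullet$ \textbf{Alternation ($N=2$).} If $t\equiv i\pmod 2$, post $\widehat p_i^{(t)}$. Otherwise post $p_i^{(t-1)}$ and, if $t\ge2$, replace $U_i^{(t)}$ by $U_i^{(t-1)}$.
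\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

We begin with \ML{} itself.

\begin{theorem}[Regret of \ML]\label{thm:pml}
Let $N\ge2$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item Let Assumptions~\ref{as:smooth} and~\ref{as:contr} hold. Suppose that all sellers have the same price interval $[\underline p,\bar p]$, where $3\bar p/4\le\underline p<\bar p$, and use the same starting price and the same input $c_{\mu_i}=c_\mu$. For every fixed $\lambda>0$ outside a countable set, there are $t_0$, $T_0$ and $c>0$ with the following property. For all $T\ge T_0$ and all demand realizations, the prices alternate between $\underline p\one$ and $\bar p\one$ from round $t_0$ on, and $\Reg(T)\ge cT$.
\item Fix $\lambda>0$. In Example~\ref{ex:hot}, let the prices of the first $n$ rounds be independent and uniform on $\{1-D,1+D\}$. Afterwards, run \ML{} on all the data, with $c_{\mu_i}=L_{\mu_i}=1$ and $B_{\theta_i}=2$. There are $n_0$, $T_0$ and $c>0$, depending only on $N$ and $\lambda$, such that for $T\ge T_0$, $n_0\le n\le T/2$ and $D=\frac1{100}\min\{1,((\log T)/n)^{1/4}\}$, every seller has
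\[
\Reg_i(T)\ge c\,T\min\bigl\{1,\sqrt{(\log T)/n}\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Where the earlier argument fails]
Part (a), applied to Example~\ref{ex:hot} with a sufficiently large fixed $\lambda$, contradicts Theorem~4.1 of \citet{bbss}. The error is in their elliptical potential lemma (Lemma~C.2), whose proof uses the inequality $|p_j|\sqrt{[V^{-1}]_{jj}}\le\|\p\|_{V^{-1}}$. For $V=I+S\one\one^\top$ and $\p=\one$, the left side is at least $\sqrt{1-1/N}$, while the right side tends to $0$ as $S\to\infty$. The conclusion of that lemma also fails, because each of its summands is bounded away from zero along the cycle in part (a).
\end{remark}

Our main result shows that better confidence bounds do not remove the obstruction, and measures how much forced exploration does.

\begin{theorem}[Three or more sellers]\label{thm:main}
Fix $N\ge3$, $B\ge2$ and $\gamma\ge1$. Let $T\ge20$ and $0\le M\le T/4$.
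\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item For every fixed $d\in(0,1/2]$,
\[
\mathfrak R_d(T,M)\asymp\sqrt{T\log T}+T\min\Bigl\{1,\frac{\log T}{M+1}\Bigr\}.
\]
\item Without a lower bound on the lengths of the price intervals,
\[
T\min\Bigl\{1,\frac{\sqrt{\log T}}{\sqrt{M+1}}\Bigr\}\lesssim\mathfrak R_0(T,M)\lesssim T\min\Bigl\{1,\frac{\log T}{\sqrt{M+1}}\Bigr\}.
\]
\end{enumerate}
The upper bounds are attained by Algorithm~\ref{alg}. The lower bounds hold even if the sellers share all their observations and randomness.
\end{theorem}

\begin{theorem}[Two sellers]\label{thm:two}
For $N=2$ and $T\ge2$, we have $\mathfrak R_0(T,1)\lesssim\sqrt T\log T$.
\end{theorem}

\begin{proof}[\bf Proof Sketch]
Both lower bounds come from one family of markets.

\begin{proposition}\label{prop:lower}
Let $N\ge3$, $T\ge4$, $0\le M\le T/4$, $0<D\le1/4$ and $0<\delta\le1/20$. Put $\ell=\log(1/\delta)$. There are a market and a parameter at which every $M$-optimistic policy, even one with pooled data, has
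\[
\Reg(T)\ge c\,T\min\Bigl\{D^2,\ \sqrt{\ell/T}+\frac{\ell}{(M+1)D^2}\Bigr\},
\]
where $c>0$ is an absolute constant. The market is regular with $B=2$. It has price intervals $[1-D,1+D]$, linear Gaussian demands and nonnegative cross-price effects.
\end{proposition}

In this market, each of three sellers is unsure of one coefficient, which multiplies the gap between its price and an average of its rivals' prices. The coefficient lies in an interval of length of order $\Delta$. Until an endpoint of this interval can be rejected, (O1) and (O2) force the index to equal $\overline{\rev}_i$. The resulting dynamics converge from every state to the cycle $(1\pm\Delta)\one$ (Lemma~\ref{lem:sync}). On the cycle all price gaps vanish, and each round costs order $\Delta^2$. A forced round and its aftermath yield Kullback--Leibler information $O(\Delta^2D^2)$, whereas a rejection requires order $\ell$. So the sellers stay trapped if $(M+1)\Delta^2D^2$ is a small multiple of $\ell$.

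The upper bounds follow from the next proposition.

\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:contr}, Algorithm~\ref{alg} has the following guarantees for $T\ge2$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,leftmargin=2em]
\item With a warm start it is $n$-optimistic. If all price intervals have length at least $d>0$, then $\Reg(T)\lesssim 1+n+T\log T/(n+1)$.
\item With inertia $\varepsilon\in(0,1/4]$ it is $N\varepsilon T$-optimistic, and $\Reg(T)\lesssim\sqrt{T/\varepsilon}\,\log T$.
\item With $N=2$ and alternation it is $1$-optimistic, and $\Reg(T)\lesssim\sqrt T\log T$.
\end{enumerate}
\end{proposition}

A warm start makes the confidence sets small in every direction. Independent coins give the posted price vector variance in the direction of each seller's intended move. Under alternation, the vector that the moving seller evaluates is exactly the one posted. Appendix~\ref{app:main} chooses $D$, $n$ and $\varepsilon$ so that the bounds meet.
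\end{proof}

\begin{remark}[Reading the trade-off]
Let $N\ge3$ and $M=T^m$ with $0<m<1$. The optimal regret exponent is $\max\{1/2,1-m\}$ for intervals of fixed length, and $1-m/2$ in general. The first is the exponent of explore-then-commit with at most $M$ exploration rounds. The second is that of label-efficient prediction with $M$ observed rounds \citep{label}. In the worst case, the optimistic rounds thus do not improve on what the forced rounds alone would give.
\end{remark}

\textbf{Convergence to Nash Equilibrium.}
Theorems~\ref{thm:main} and~\ref{thm:two} remain true with $\sum_{t=1}^T\E\|\p^{(t)}-\p^\star\|^2$ in place of $\Reg(T)$. The upper bounds follow from \eqref{eq:basic}, and the lower bounds from \eqref{eq:regdist} below.

\section{Limitations and future directions}\label{sec:limits}

Theorem~\ref{thm:main} is a worst-case statement. Its hard parameter sets are segments rather than product sets, and their length depends on $T$ and $M$. We do not claim the same trade-off for a fixed product set. Theorem~\ref{thm:pml} does cover product sets, but part (a) uses a common price interval and start, and part (b) uses a narrow interval. We have not optimized the dependence on $N$, and a factor $\sqrt{\log T}$ remains in Theorem~\ref{thm:main}(b).

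It would be useful to know for which heterogeneous markets \ML{} fails, and how it behaves after a warm start on a fixed interval. Our definition also ties the index to the rivals' last prices. Optimism against other forecasts may obey a different trade-off.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\bibitem[Bischi et~al.(2000)]{bischi} Bischi, G.~I., Mammana, C., and Gardini, L. (2000). Multistability and cyclic attractors in duopoly games. \emph{Chaos, Solitons \& Fractals}, 11.
\bibitem[Bracale et~al.(2025)]{bbss} Bracale, D., Banerjee, M., Shi, C., and Sun, Y. (2025). Online price competition under generalized linear demands. arXiv:2511.10718.
\bibitem[Bracale et~al.(2026)]{sconcave} Bracale, D., Banerjee, M., Shi, C., and Sun, Y. (2026). Revenue maximization under sequential price competition via the estimation of $s$-concave demand functions. \emph{ICLR}.
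\bibitem[Broder and Rusmevichientong(2012)]{broder} Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4).
\bibitem[Cesa-Bianchi et~al.(2005)]{label} Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2005). Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51(6).
\bibitem[Dijkstra(1974)]{dijkstra} Dijkstra, E.~W. (1974). Self-stabilizing systems in spite of distributed control. \emph{Communications of the ACM}, 17(11).
\bibitem[Douglas et~al.(2024)]{douglas} Douglas, C., Provost, F., and Sundararajan, A. (2024). Naive algorithmic collusion: When do bandit learners cooperate and when do they compete? Preprint.
\bibitem[Filippi et~al.(2010)]{filippi} Filippi, S., Capp\'e, O., Garivier, A., and Szepesv\'ari, C. (2010). Parametric bandits: The generalized linear case. \emph{NeurIPS}.
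\bibitem[Hansen et~al.(2021)]{hansen} Hansen, K.~T., Misra, K., and Pai, M.~M. (2021). Algorithmic collusion: Supra-competitive prices via independent algorithms. \emph{Marketing Science}, 40(1).
\bibitem[Hao et~al.(2021)]{hao} Hao, B., Lattimore, T., and Deng, W. (2021). Information directed sampling for sparse linear bandits. arXiv:2105.14267.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} Kaufmann, E., Capp\'e, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17.
\bibitem[Keskin and Zeevi(2014)]{keskin} Keskin, N.~B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5).
\bibitem[Lattimore and Szepesv\'ari(2017)]{endopt} Lattimore, T. and Szepesv\'ari, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}.
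\bibitem[Li et~al.(2026)]{lego} Li, S., Shi, C., and Mehrotra, S. (2026). LEGO: Optimal online learning under sequential price competition. \emph{Operations Research}. doi:10.1287/opre.2024.1085.
\bibitem[Light and Wang(2026)]{light} Light, B. and Wang, W. (2026). Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.
\bibitem[Marden et~al.(2009)]{marden} Marden, J.~R., Arslan, G., and Shamma, J.~S. (2009). Joint strategy fictitious play with inertia for potential games. \emph{IEEE Transactions on Automatic Control}, 54(2).
\bibitem[Parulekar et~al.(2020)]{protected} Parulekar, A., Basu, S., Gopalan, A., Shanmugam, K., and Shakkottai, S. (2020). Stochastic linear bandits with protected subspace. arXiv:2011.01016.
\bibitem[Wu and Zeevi(2026)]{wu} Wu, Y. and Zeevi, A. (2026). Oblivious learning and collusive pricing. arXiv:2606.05363.
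\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:pml}}

\subsection*{Part (a)}

\paragraph{STEP 1: The bonus after equal prices.}
Suppose that $\p^{(s)}=q_s\one$ for all $s\le t$. Put $q=q_t$, $S=\sum_{s\le t}q_s^2$, $\lambda'=\lambda/c_\mu$ and $u=\lambda'/(\lambda'+NS)\in(0,1)$. Then $V_i^{(t)}=\lambda'I+S\one\one^\top$. Splitting $(x,\p_{-i}^{(t)})$ along $\one$ and its orthogonal complement shows that the bonus in \eqref{eq:pml} equals $\rho_i^{(t)}\phi_{q,u}(x)/\sqrt{N\lambda'}$, where
\[
\phi_{q,u}(x)=x\sqrt{(N-1)(x-q)^2+u\,(x+(N-1)q)^2}.
\]
The expression under the root is a positive multiple of $(x-m)^2+v$, with $v>0$ and
\[
m=\frac{(N-1)(1-u)}{N-1+u}\,q\in(0,q).
\]
So $\phi_{q,u}'(x)$ has the sign of $2x^2-3mx+m^2+v$. This polynomial is strictly increasing on $[\underline p,\bar p]$, because there $4x\ge3\bar p>3m$. Suppose that $\phi_{q,u}(\underline p)\ne\phi_{q,u}(\bar p)$. The better endpoint $e$ is then the unique maximizer, and $\phi_{q,u}'(e)\ne0$. Hence for some $\kappa>0$,
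\begin{equation}\label{eq:margin}
\phi_{q,u}(e)-\phi_{q,u}(x)\ge\kappa|x-e|\qquad\text{for all }x\in[\underline p,\bar p].
\end{equation}

\paragraph{STEP 2: A uniform margin.}
Consider the pairs $(q,S)$ that can arise when $q_0$ is the starting price and $q_1,q_2,\ldots\in\{\underline p,\bar p\}$. There are countably many. For each, $\phi_{q,u}(\bar p)^2-\phi_{q,u}(\underline p)^2$ is affine in $u$ with positive slope, and $u$ is strictly increasing in $\lambda$. So at most one $\lambda$ produces a tie. We exclude these countably many values.

Let $q$ be an endpoint and $e$ the opposite one. Since $\underline p>\bar p/2$, the function $\phi_{q,0}(x)=\sqrt{N-1}\,x|x-q|$ increases strictly towards $e$ and has nonzero derivative at $e$. As $u\to0$, $\phi_{q,u}$ converges to $\phi_{q,0}$ uniformly on the interval, and its derivative converges uniformly near $e$. Thus there is $u_0>0$ such that \eqref{eq:margin} holds for all $u\le u_0$, with one $\kappa$ and with $e$ opposite to $q$. Only finitely many of our pairs have $u>u_0$ or have $q$ in the interior of the interval. After decreasing $\kappa$, inequality \eqref{eq:margin} therefore holds for all of them.

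\paragraph{STEP 3: The demands do not affect the prices.}
Since $\|\widetilde\bt_i^{(t)}\|\le B_{\theta_i}$, the first term of \eqref{eq:pml} is $K$-Lipschitz in $x$, with $K$ independent of $i$, $t$, $T$ and the data. For large $T$ we have $\kappa\rho_i^{(t)}/\sqrt{N\lambda'}>K$ for all $i$ and $t$. By \eqref{eq:margin}, every seller then has the same unique maximizer $e$. Induction gives $\p^{(t)}\in\{\underline p\one,\bar p\one\}$ for all $t\ge1$.

As $S\ge(t+1)\underline p^2$, we have $u\le u_0$ from some round $t_0\ge1$ that does not depend on $T$. From that round on the prices alternate. By \eqref{eq:basic}, any two consecutive such rounds have total regret at least $N(\bar p-\underline p)^2/(4B^3)$. \qed

\subsection*{Part (b)}

Write $\p^{(s)}=\one+D\boldsymbol\chi^{(s)}$ for $0\le s<n$, where the $\boldsymbol\chi^{(s)}$ are independent uniform sign vectors. Define a \emph{reference path} that agrees with the warm start and equals $q_s\one$ for $s\ge n$, where $q_{n-1}=p_1^{(n-1)}$ and $q_s=2-q_{s-1}$. We compute the common design matrix $V^{(t)}$, its inverse $W^{(t)}$ and the estimates along this path, using the actual noise variables $\eta_i^{(s)}$. We shall show that the algorithm follows the reference path with probability at least $2^{-N}$. Below, $t\ge n-1$ and $S_t=\sum_{s=n}^tq_s^2$. Since $nD^2\ge10^{-4}\sqrt n$, we can choose $n_0$ so that $\lambda\le nD^2/100$.

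\paragraph{STEP 1: A good event.}
Let $E_1$ be the event that all entries of $\p^{(n-1)}$ are equal. It has probability $2^{1-N}$. Let $E_2$ be the event that the empirical second-moment matrix of the $n$ vectors $(1,\boldsymbol\chi^{(s)})\in\mathbb R^{N+1}$ has all its eigenvalues in $[0.99,1.01]$. By the law of large numbers, $\PP(E_2^c)\le2^{-N-1}$ if $n_0$ is large. On $E_2$,
\begin{equation}\label{eq:sandwich}
0.99\,\bar V_t\preceq V^{(t)}\preceq1.01\,\bar V_t,\qquad \bar V_t=(\lambda+nD^2)I+(n+S_t)\one\one^\top .
\end{equation}
In particular, $\|\one\|_{W^{(t)}}^2\le1/(0.99(n+S_t))$.

Here $\Psi_i^{(t)}(\bt_{i,0})-\Psi_i^{(t)}(\bt)=V^{(t)}(\bt-\bt_{i,0})$, and $\bt_{i,0}$ is feasible in the minimization that defines $\widetilde\bt_i^{(t)}$. So on $E_2$,
\[
\tfrac12\|\widetilde\bt_i^{(t)}-\bt_{i,0}\|_{V^{(t)}}
\le\|\Psi_i^{(t)}(\bt_{i,0})\|_{W^{(t)}}
\le2\sqrt\lambda+\Bigl\|\sum_{s<n}\eta_i^{(s)}\p^{(s)}\Bigr\|_{W^{(n-1)}}+\frac{|\sum_{s=n}^tq_s\eta_i^{(s)}|}{\sqrt{0.99(1+S_t)}}.
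\]
Let $Z$ be the maximum of the right side over $i$ and $t\le T$, and condition on the warm-start prices. The second term has second moment at most $N$. The sums in the third term have the joint law of a standard Brownian motion at the times $S_t\le2T$. By the law of the iterated logarithm, $Z/\sqrt{\log T}\to0$ in probability, uniformly in $n$ and $D$. Thus for any fixed $c'>0$ and large $T$, the event $E_3=\{Z\le c'\sqrt{\log T}\}$ fails with probability at most $2^{-N-1}$. We work on $E_1\cap E_2\cap E_3$, which has probability at least $2^{-N}$.

\paragraph{STEP 2: The bonus favors the opposite endpoint.}
Let $q=q_t$ and $e=2-q$, and put $\psi(x)=\|q\one+(x-q)\mathbf e_i\|_{W^{(t)}}$. By \eqref{eq:sandwich},
\[
\psi(q)\le\frac{1.01}{\sqrt{0.99n}}\le\frac{1.02}{\sqrt n},\qquad
\psi(e)\ge\frac{2D\sqrt{1-1/N}}{\sqrt{1.01(\lambda+nD^2)}}\ge\frac{1.4}{\sqrt n}.
\]
So $\psi(q)\le\frac34\psi(e)$, and convexity gives $\psi(x)\le\psi(e)(1-|x-e|/(8D))$ on the price interval. Therefore
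\[
e\psi(e)-x\psi(x)\ge\psi(e)|x-e|\Bigl(\frac{0.99}{8D}-1\Bigr)\ge\frac{|x-e|}{10D\sqrt n}.
\]

\paragraph{STEP 3: The bonus outweighs the estimated revenue.}
The true revenue has derivative $1+q-2x$, which is at most $3D$ in absolute value. By \eqref{eq:sandwich}, $\|\widetilde\bt_i^{(t)}-\bt_{i,0}\|\le3Z/(D\sqrt n)$. So the first term of \eqref{eq:pml} has Lipschitz constant at most $3D+C_NZ/(D\sqrt n)$, where $C_N$ depends only on $N$. As $\rho_i^{(t)}\ge\sqrt{\log T}$, the endpoint $e$ is the unique maximizer provided that
\[
3D^2\sqrt n+C_NZ<\tfrac1{10}\sqrt{\log T}.
\]
This holds with $c'=1/(20C_N)$, because $D^2\sqrt n\le10^{-4}\sqrt{\log T}$. By induction the algorithm follows the reference path. Each seller then loses $D^2/4$ in every round $t\ge n$, so $\Reg_i(T)\ge2^{-N}TD^2/8$. \qed

\section{Proof of Proposition \ref{prop:lower}}

\paragraph{STEP 1: The market.}
Let $0<\Delta\le D/250$, to be chosen in Step 5. Note that $\Delta\le10^{-3}$. Sellers $1,2,3$ compare their prices with the reference prices
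\[
q_1=\frac{5p_2+4p_3}9,\qquad q_2=\frac{5p_1+4p_3}9,\qquad q_3=\frac{p_1+p_2}2 .
\]
Put $a_1=a_2=1/100$, $a_3=1$ and $b_i=1-a_i$. Demands are independent normal variables of variance one. For $i\le3$ the mean is
\begin{equation}\label{eq:hard}
1+b_i(1-p_i)+\tau_i(q_i-p_i),\qquad \tau_i\in[\tau_i^-,\tau_i^+],\qquad
\tau_i^\pm=a_i\pm\frac{(2+a_i)\Delta}{1\mp3\Delta}.
\end{equation}
Only $\tau_i$ is unknown. Thus $\mu_i(u)=1+b_i+u$, the set $\Theta_i$ is a segment, and $|\tau_i^\pm-a_i|\le4\Delta$. Any further sellers have the known mean demand $2-p_i$. Their prices do not affect the first three sellers, and their demands carry no information.

For every parameter, the mean demands lie in $[0,2]$, the own-price slopes lie within $4\Delta$ of $-1$, and the parameter vectors have norm at most $2$. The unconstrained best response of seller $i\le3$ is
\[
\frac{1+b_i+\tau_iq_i}{2(b_i+\tau_i)}.
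\]
Its slope in $q_i$ equals $1/2$ for $i=3$ and lies in $(0,1/100]$ for $i=1,2$. So $\bG$ is the projection onto $\mathcal P$ of an affine map whose linear part has squared Frobenius norm at most $1/8+2\cdot10^{-4}<1/4$. The market is therefore regular with $B=2$.

The true parameter will be $\tau_i=a_i$, and $\PP,\E$ refer to it. Then $\p^\star=\one$ and $\sum_ir_i(\p)=\|\p-\bG(\p)\|^2$, so
\begin{equation}\label{eq:regdist}
\tfrac14\|\p-\one\|^2\le\sum_ir_i(\p)\le\tfrac94\|\p-\one\|^2 .
\end{equation}
We use rescaled coordinates $\x,\z\in\mathbb R^3$, given by $p_i=1+\Delta x_i$ and $q_i=1+\Delta z_i$. Each $z_i$ is a convex combination of entries of $\x$.

\paragraph{STEP 2: The dynamics before any parameter is rejected.}

\begin{lemma}\label{lem:resp}
Let $i\le3$. If $p_i^{(t+1)}$ maximizes $\overline{\rev}_i(\cdot\mid\p_{-i}^{(t)})$, then
\begin{equation}\label{eq:dyn}
x_i^{(t+1)}=-s_i^{(t)}+k_i^{(t)}\bigl(z_i^{(t)}-s_i^{(t)}\bigr).
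\end{equation}
Here $k_3^{(t)}=1/2$ and $k_1^{(t)},k_2^{(t)}\in(0,1/100]$. Moreover $s_i^{(t)}\in\{-1,1\}$, and $s_i^{(t)}$ is the sign of $z_i^{(t)}$ whenever $|z_i^{(t)}|\ge1/100$.
\end{lemma}

\begin{proof}
We drop $i$ and $t$. Revenue is affine in $\tau$, so $\overline{\rev}$ is the maximum of the two concave parabolas that correspond to $\tau^+$ and $\tau^-$. Put
\[
\beta^\pm=b+\tau^\pm=\frac{1\mp b\Delta}{1\mp3\Delta}.
\]
Parabola $\pm$ peaks at the price $(1+b-bq+\beta^\pm q)/(2\beta^\pm)$. This is affine in $q$ with slope $k^\pm=\tau^\pm/(2\beta^\pm)$, and it equals $1\mp\Delta$ at $q=1\pm\Delta$. In rescaled coordinates the peak is thus at $\mp1+k^\pm(z\mp1)$. Its absolute value is at most $3/2+|z|/2\le D/\Delta$, so both peaks are feasible. Every maximizer of $\overline{\rev}$ is therefore a peak of largest height.

The heights $v^\pm$ satisfy $2\sqrt{v^\pm}=(1+b-bq)/\sqrt{\beta^\pm}+q\sqrt{\beta^\pm}$. With $G=\sqrt{\beta^+\beta^-}$,
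\[
2\sqrt{v^+}-2\sqrt{v^-}=\bigl(\sqrt{\beta^+}-\sqrt{\beta^-}\bigr)\frac{G+b}{G}\,(q-q^\circ),\qquad q^\circ=\frac{1+b}{G+b}.
\]
Since $G^2=(1-b^2\Delta^2)/(1-9\Delta^2)\in[1,1+10\Delta^2]$, we have $|q^\circ-1|\le5\Delta^2$. So the higher peak is the one indexed by the sign of $z$ whenever $|z|>5\Delta$, and $5\Delta<1/100$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:sync}, is the central property of the market. Its bound does not depend on the length of the trajectory or on how ambiguous signs are resolved.

\begin{lemma}[Resynchronization]\label{lem:sync}
There is an absolute constant $C$ with the following property. If $\x^{(0)}\in\mathbb R^3$ is arbitrary and $\x^{(1)},\dots,\x^{(m)}$ satisfy \eqref{eq:dyn} for $i=1,2,3$, with signs and slopes as in Lemma~\ref{lem:resp}, then
\[
\sum_{t=0}^m\|\x^{(t)}-\z^{(t)}\|_\infty^2\le C\bigl(1+\|\x^{(0)}\|_\infty^2\bigr).
\]
\end{lemma}

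\paragraph{STEP 3: Two bounds on the information.}
Fix an $M$-optimistic policy. Let $\zeta$ be the first round $t\in[T]$ in which $U_i^{(t)}\ne\overline{\rev}_i(\cdot\mid\p_{-i}^{(t-1)})$ for some $i\le3$, with $\zeta=T+1$ if there is none. Put
\[
J=\E\sum_{t=0}^{\zeta-1}\|\x^{(t)}-\z^{(t)}\|_\infty^2 .
\]
Split the rounds before $\zeta$ into blocks, starting a new block at round $0$ and at each forced round. Within a block, \eqref{eq:dyn} holds. The expected number of blocks is at most $M+1$, and always $\|\x^{(t)}\|_\infty\le D/\Delta$. Lemma~\ref{lem:sync} gives
\begin{equation}\label{eq:J1}
\Delta^2J\le2C(M+1)D^2 .
\end{equation}
We also have $\|\x-\z\|_\infty\le2\|\x\|_\infty$. Treating round $0$ separately and using \eqref{eq:regdist},
\begin{equation}\label{eq:J2}
\Delta^2J\le4D^2+16\Reg(T).
\end{equation}

\paragraph{STEP 4: Little information implies large regret.}
Let $\operatorname{kl}$ be the binary relative entropy, and define
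\[
c_0=\frac19\inf_{0<v\le1/20}\frac{\operatorname{kl}(1/12,v)}{\log(1/v)}.
\]
The ratio is continuous and positive, and it tends to $1/12$ as $v\to0$. Hence $c_0>0$. We claim that
\begin{equation}\label{eq:claim}
\Delta^4J\le c_0\ell\quad\Longrightarrow\quad\Reg(T)\ge\Delta^2T/128 .
\end{equation}

Let $\PP_{i,\pm}$ be the law obtained by changing $\tau_i$ alone to $\tau_i^\pm$. Let $F_{i,\pm}$ be the event that $\zeta\le T$ and that $U_i^{(\zeta)}$ is somewhere smaller than the revenue against $\p_{-i}^{(\zeta-1)}$ under $\tau_i^\pm$. By (O2), these six events cover $\{\zeta\le T\}$. By (O1), $\PP_{i,\pm}(F_{i,\pm})\le\delta$.

The indices of round $t$ are determined by the policy's random seed and the observations up to round $t-1$. So $\zeta-1$ is a bounded stopping time for the pooled history, and $F_{i,\pm}$ is determined by the history stopped at that time. We now use the standard change-of-measure argument \citep[see][]{kaufmann}. By the chain rule and \eqref{eq:hard}, the relative entropy of the stopped history under $\PP$ with respect to $\PP_{i,\pm}$ is
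\[
\frac{(\tau_i^\pm-a_i)^2}2\,\E\sum_{t=0}^{\zeta-1}\bigl(q_i^{(t)}-p_i^{(t)}\bigr)^2\le8\Delta^4J .
\]
If $\PP(F_{i,\pm})\ge1/12$, data processing gives $8\Delta^4J\ge\operatorname{kl}(1/12,\delta)\ge9c_0\ell$. Under the hypothesis of \eqref{eq:claim}, each of the six events therefore has probability below $1/12$, and $\PP(\zeta>T)\ge1/2$.

On $\{\zeta>T\}$, every unforced round $t\ge2$ has $|x_1^{(t)}|\ge1-\|\x^{(t-1)}\|_\infty$ by \eqref{eq:dyn}. Hence $\|\x^{(t)}\|^2+\|\x^{(t-1)}\|^2\ge1/2$ for such rounds. Summing, and using $M\le T/4$ and $T\ge4$,
\[
\E\sum_{t=1}^T\|\x^{(t)}\|^2\ge\frac14\Bigl(\frac{T-1}2-M\Bigr)\ge\frac T{32}.
\]
Together with \eqref{eq:regdist}, this proves \eqref{eq:claim}.

\paragraph{STEP 5: Choice of $\Delta$.}
Let $h_1=\ell/((M+1)D^2)$ and $h_2=\sqrt{\ell/T}$, and set
\[
\Delta^2=c_1\min\{D^2,\max(h_1,h_2)\},\qquad c_1=\min\Bigl\{250^{-2},\frac{c_0}{2C},\frac{c_0}2\Bigr\}.
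\]
This choice does not depend on the policy. If $h_1\ge h_2$, then \eqref{eq:J1} gives $\Delta^4J\le2Cc_1\ell\le c_0\ell$, and \eqref{eq:claim} applies. If $h_1<h_2$, suppose that $\Reg(T)<\Delta^2T/128$. Then \eqref{eq:J2} and $\ell\ge1$ give
\[
\Delta^4J\le4\Delta^2D^2+\Delta^4T/8\le c_1+c_1^2\ell\le c_0\ell,
\]
which contradicts \eqref{eq:claim}. In both cases $\Reg(T)\ge\Delta^2T/128$, and the proposition holds with $c=c_1/256$. \qed

\section{Proof of Lemma \ref{lem:sync}}\label{app:sync}

We may extend the sequence indefinitely according to \eqref{eq:dyn}.

\paragraph{STEP 1: Entering a bounded region.}
By \eqref{eq:dyn}, $\|\x^{(t+1)}\|_\infty\le\frac32+\frac12\|\x^{(t)}\|_\infty$, so $\|\x^{(t)}\|_\infty\le3+2^{-t}\|\x^{(0)}\|_\infty$. As long as $2^{-t}\|\x^{(0)}\|_\infty>1$, we have $\|\x^{(t)}\|_\infty\le4\cdot2^{-t}\|\x^{(0)}\|_\infty$. These rounds contribute $O(\|\x^{(0)}\|_\infty^2)$ to the sum. After discarding them and shifting time, we may assume that $\|\x^{(t)}\|_\infty\le4$ for all $t\ge0$.

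\paragraph{STEP 2: Sellers 1 and 2 fall into step.}
For $t\ge1$ and $i=1,2$, put $\sigma_i^{(t)}=-s_i^{(t-1)}$. By \eqref{eq:dyn},
\begin{equation}\label{eq:near}
|x_i^{(t)}-\sigma_i^{(t)}|\le0.05 .
\end{equation}
Call round $t\ge1$ \emph{matched} if $\sigma_1^{(t)}=\sigma_2^{(t)}$, and in that case write $\sigma^{(t)}$ for the common sign. Consider
\[
9z_1^{(t+1)}=5x_2^{(t+1)}+4x_3^{(t+1)},\qquad 9z_2^{(t+1)}=5x_1^{(t+1)}+4x_3^{(t+1)}.
\]
By \eqref{eq:near}, the first term of each sum has absolute value in $[4.75,5.25]$.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Round $t$ is matched.} Then $|z_3^{(t)}-\sigma^{(t)}|\le0.05$, so $s_3^{(t)}=\sigma^{(t)}$ and $|4x_3^{(t+1)}|\le4.1$. The first terms dominate by at least $0.65$. Hence $s_1^{(t+1)}=\sigma_2^{(t+1)}$ and $s_2^{(t+1)}=\sigma_1^{(t+1)}$. So round $t+2$ is matched if and only if round $t+1$ is.
\item \emph{Round $t$ is not matched.} Then $|z_3^{(t)}|\le0.05$, so $|4x_3^{(t+1)}|=|6s_3^{(t)}-2z_3^{(t)}|\ge5.9$ for either value of $s_3^{(t)}$. The second terms dominate by at least $0.65$. Hence $s_1^{(t+1)}=s_2^{(t+1)}$, and round $t+2$ is matched.
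\end{itemize}
In both cases we used $0.65/9>1/100$. Write $1$ for matched and $0$ for unmatched. The statuses of two consecutive rounds evolve as
\[
(1,0)\to(0,0)\to(0,1)\to(1,1)\to(1,1).
\]
So every round $t\ge4$ is matched.

\paragraph{STEP 3: Convergence to the cycle.}
For $t\ge5$, the first case, applied to rounds $t-1$ and $t$, gives $s_1^{(t)}=s_2^{(t)}=s_3^{(t)}=\sigma^{(t)}$. Thus $\sigma^{(t+1)}=-\sigma^{(t)}$, and \eqref{eq:dyn} becomes $x_i^{(t+1)}-\sigma^{(t+1)}=k_i^{(t)}(z_i^{(t)}-\sigma^{(t)})$ for $i=1,2,3$. It follows that $\|\x^{(t)}-\sigma^{(t)}\one\|_\infty\le5\cdot2^{5-t}$, and so $\|\x^{(t)}-\z^{(t)}\|_\infty\le10\cdot2^{5-t}$. The squares of these terms have a bounded sum, and each of the five rounds $t\le4$ contributes at most $64$. \qed

\section{Proof of Proposition \ref{prop:upper}}

\paragraph{STEP 1: The confidence sets are valid.}
Let $\eta_i^{(t)}=y_i^{(t)}-\mu_i(u)$ with $u=\langle\bt_{i,0},\p^{(t)}\rangle$. Given the past and $\p^{(t)}$, its log moment generating function at $v$ is $A_i(u+v)-A_i(u)-vA_i'(u)\le Bv^2/2$. Also $\|\p^{(t)}\|^2\le\lambda$, so $\log\det(V^{(t)}/\lambda)\le N\log(T+2)$ for $t\le T$. We use two results of \citet{abbasi}. Their Theorem~1 gives, with probability at least $1-\delta$,
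\[
\Bigl\|\sum_{s\le t}\eta_i^{(s)}\p^{(s)}\Bigr\|_{W^{(t)}}^2\le B\bigl\{2\log(1/\delta)+\log\det(V^{(t)}/\lambda)\bigr\}\qquad\text{for all }t.
\]
Their Lemma~11 gives, with $W^{(-1)}=I/\lambda$,
\begin{equation}\label{eq:epl}
\sum_{t=0}^T\|\p^{(t)}\|_{W^{(t-1)}}^2\le2\log\det(V^{(T)}/\lambda)\le2N\log(T+2).
\end{equation}
On the first event, $\|\Psi_i^{(t)}(\bt_{i,0})\|_{W^{(t)}}\le\rho/(2B)$ for all $t\le T$. For $\bt\in\Theta_i$, the bound $\mu_i'\ge1/B$ yields
\[
\|\bt-\bt_{i,0}\|_{V^{(t)}}^2\le B\,\bigl\langle\bt-\bt_{i,0},\,\Psi_i^{(t)}(\bt_{i,0})-\Psi_i^{(t)}(\bt)\bigr\rangle .
\]
Take $\bt=\widehat\bt_i^{(t)}$. The Cauchy--Schwarz inequality and the minimizing property of $\widehat\bt_i^{(t)}$ give
\[
\|\widehat\bt_i^{(t)}-\bt_{i,0}\|_{V^{(t)}}\le2B\|\Psi_i^{(t)}(\bt_{i,0})\|_{W^{(t)}}\le\rho .
\]
So the index \eqref{eq:index} satisfies (O1). It satisfies (O2) because $\mathcal C_i^{(t)}\subseteq\Theta_i$. The event $\mathcal E$ that $\bt_{i,0}\in\mathcal C_i^{(t)}$ for all $i$ and $t$ has probability at least $1-N/T$.

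\paragraph{STEP 2: The loss of an optimistic response.}
Let $\q=\p_{-i}^{(t-1)}$, let $\widehat x$ maximize \eqref{eq:index}, and put $g=r_i(\widehat x,\q)$. We show that on $\mathcal E$,
\begin{equation}\label{eq:gap}
g\lesssim\rho\,\|(\widehat x,\q)\|_{W^{(t-1)}}\qquad\text{and}\qquad g\lesssim\rho^2/\lambda_{\min}(V^{(t-1)}).
\end{equation}
Let $\bt'\in\mathcal C_i^{(t-1)}$ attain the maximum in \eqref{eq:index} at $\widehat x$. Then $\|\bt'-\bt_{i,0}\|_{V^{(t-1)}}\le2\rho$. Put $h(x)=\rev_i(x\mid\q;\bt')-\rev_i(x\mid\q)$. Optimism gives $g\le h(\widehat x)\le B^2|\langle\bt'-\bt_{i,0},(\widehat x,\q)\rangle|$, which proves the first bound.

The price $\widehat x$ also maximizes $\rev_i(\cdot\mid\q;\bt')$, so $g\le h(\widehat x)-h(\Gamma_i(\q))$. By Assumption~\ref{as:smooth}, $|h'|\lesssim\|\bt'-\bt_{i,0}\|$. By \eqref{eq:basic}, $|\widehat x-\Gamma_i(\q)|\le\sqrt{2Bg}$. Hence $g\lesssim\|\bt'-\bt_{i,0}\|^2$, which proves the second bound.

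\paragraph{STEP 3: From the last prices to the current prices.}

\begin{lemma}\label{lem:reduce}
Let $0\le\varepsilon\le1/4$. Suppose that in each round $t>n$, each seller forms a proposal $\widehat p_i^{(t)}$ from the past. Independently of the others, it posts the proposal with probability $1-\varepsilon$ and keeps its price otherwise. With $g_i^{(t)}=r_i(\widehat p_i^{(t)},\p_{-i}^{(t-1)})$,
\[
\Reg(T)\lesssim1+n+\E\sum_{t=n+1}^T\sum_ig_i^{(t)}.
\]
\end{lemma}

\begin{proof}
We first show that, for a constant $C'\lesssim1$ and all feasible $x,\q,\q'$,
\begin{equation}\label{eq:shift}
r_i(x,\q')\le2r_i(x,\q)+C'\|\q-\q'\|^2 .
\end{equation}
The argument allows best responses on the boundary. Put $x'=\Gamma_i(\q')$. By Assumption~\ref{as:smooth}, the function $\rev_i(\cdot\mid\q')-\rev_i(\cdot\mid\q)$ is $K\|\q-\q'\|$-Lipschitz for some $K\lesssim1$. Hence
\[
r_i(x,\q')\le\rev_i(x'\mid\q)-\rev_i(x\mid\q)+K\|\q-\q'\|\,|x'-x|\le r_i(x,\q)+K\|\q-\q'\|\,|x'-x| .
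\]
By contraction and \eqref{eq:basic}, $|x'-x|\le\|\q-\q'\|+\sqrt{2Br_i(x,\q)}$. The inequality of arithmetic and geometric means now gives \eqref{eq:shift}.

Put $L=1-1/B$, and define
\[
H_t=\E\|\p^{(t)}-\p^\star\|^2,\qquad G_t=\E\sum_ig_i^{(t)},\qquad R_t=\E\sum_ir_i(\p^{(t)}).
\]
Let $t>n$. By contraction and \eqref{eq:basic},
\[
\|\widehat\p^{(t)}-\p^\star\|\le L\|\p^{(t-1)}-\p^\star\|+\Bigl(2B\sum_ig_i^{(t)}\Bigr)^{1/2}.
\]
Using $(La+b)^2\le La^2+b^2/(1-L)$, we obtain
\[
H_t=\varepsilon H_{t-1}+(1-\varepsilon)\E\|\widehat\p^{(t)}-\p^\star\|^2\le\Bigl(1-\frac3{4B}\Bigr)H_{t-1}+2B^2G_t .
\]
Therefore $\sum_{t=n}^TH_t\lesssim1+\sum_{t=n+1}^TG_t$. Next apply \eqref{eq:shift} with $x=p_i^{(t)}$, $\q=\p_{-i}^{(t-1)}$ and $\q'=\p_{-i}^{(t)}$. Summing over $i$ and taking expectations,
\[
R_t\le2G_t+2\varepsilon R_{t-1}+2NC'(H_t+H_{t-1}).
\]
Since $2\varepsilon\le1/2$ and always $R_t\le NB^2$, summing over $t>n$ proves the lemma.
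\end{proof}

Each $g_i^{(t)}$ is at most $B^2$. So the complement of $\mathcal E$ contributes $O(1)$ to the bound in Lemma~\ref{lem:reduce}, and we may use \eqref{eq:gap} below. Recall that $\rho\lesssim\sqrt{\log T}$.

\paragraph{STEP 4: Warm start.}
At most $n$ rounds are forced. Any $N+1$ consecutive warm-start rounds contain the lowest price vector $\underline\p$ and all the vectors $\underline\p+(\bar p_i-\underline p_i)\mathbf e_i$. A unit vector $\mathbf v$ has $v_i^2\ge1/N$ for some $i$, so these rounds add at least $d^2/(2N)$ to $\mathbf v^\top V^{(n)}\mathbf v$. Together with the term $\lambda I$, this gives $\lambda_{\min}(V^{(t)})\gtrsim n+1$ for $t\ge n$. Part (a) follows from the second bound in \eqref{eq:gap} and Lemma~\ref{lem:reduce} with $\varepsilon=0$.

\paragraph{STEP 5: Inertia.}
A round is forced only if some seller's coin tells it to keep its price, which has probability at most $N\varepsilon$.

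\begin{lemma}[Elliptical potential under inertia]\label{lem:epl}
For $0<\varepsilon\le1/4$ and any feasible proposals determined by the past,
\[
\E\sum_{t=1}^T\sum_i\bigl\|(\widehat p_i^{(t)},\p_{-i}^{(t-1)})\bigr\|_{W^{(t-1)}}^2\le\Bigl(4N+\frac6\varepsilon\Bigr)N\log(T+2).
\]
\end{lemma}

\begin{proof}
Fix $t$, write $W=W^{(t-1)}$ and $h_i=\widehat p_i^{(t)}-p_i^{(t-1)}$, and let $\E_t$ average over the coins of round $t$. The coins are independent, so the conditional covariance matrix of $\p^{(t)}$ is diagonal, with entries $\varepsilon(1-\varepsilon)h_i^2$. Hence $\E_t\|\p^{(t)}\|_W^2\ge\frac34\varepsilon\sum_ih_i^2W_{ii}$. Since $W\preceq W^{(t-2)}$,
\[
\sum_i\|\p^{(t-1)}+h_i\mathbf e_i\|_W^2\le2N\|\p^{(t-1)}\|_{W^{(t-2)}}^2+\frac8{3\varepsilon}\E_t\|\p^{(t)}\|_W^2 .
\]
Sum over $t$ and apply \eqref{eq:epl}.
\end{proof}

The first bound in \eqref{eq:gap}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:epl} give
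\[
\E\sum_{t,i}g_i^{(t)}\lesssim1+\rho\sqrt{(T/\varepsilon)\log T}.
\]
Part (b) follows from Lemma~\ref{lem:reduce} with $n=0$.

\paragraph{STEP 6: Alternation.}
Call seller $i$ \emph{active} in round $t$ if $t\equiv i\pmod2$, and \emph{passive} otherwise. Let $i$ be passive in a round $t\ge2$. In round $t-1$ it was active and its rival was passive, so $\p_{-i}^{(t-1)}=\p_{-i}^{(t-2)}$. Its old index therefore refers to the correct rival price and still satisfies (O1) and (O2). Its old price maximizes that index. So only round $1$ can be forced.

Apply Lemma~\ref{lem:reduce} with $n=1$ and $\varepsilon=0$, taking the posted prices as the proposals. For the active seller, $(p_i^{(t)},\p_{-i}^{(t-1)})=\p^{(t)}$, so \eqref{eq:gap} gives $g_i^{(t)}\lesssim\rho\|\p^{(t)}\|_{W^{(t-1)}}$. For the passive seller, $g_i^{(t)}=r_i(\p^{(t-1)})$, and the same bound for round $t-1$ gives $g_i^{(t)}\lesssim\rho\|\p^{(t-1)}\|_{W^{(t-2)}}$. By the Cauchy--Schwarz inequality and \eqref{eq:epl}, the total is $O(\rho\sqrt{T\log T})$. This proves part (c). \qed

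\section{Proof of Theorems \ref{thm:main} and \ref{thm:two}}\label{app:main}

\paragraph{Lower bounds.}
For $T\ge20$ we have $\delta\le1/20$ and $\ell=\gamma\log T$. A market that is regular with $B=2$ is regular for every $B\ge2$. Proposition~\ref{prop:lower} with $D=1/4$ uses intervals of length $1/2\ge d$ and gives
\[
\mathfrak R_d(T,M)\gtrsim T\min\Bigl\{1,\sqrt{\frac{\log T}T}+\frac{\log T}{M+1}\Bigr\}
\gtrsim\sqrt{T\log T}+T\min\Bigl\{1,\frac{\log T}{M+1}\Bigr\}.
\]
With $D=\frac14\min\{1,(\ell/(M+1))^{1/4}\}$ we have $\ell/((M+1)D^2)\ge D^2$. The proposition then gives $\mathfrak R_0(T,M)\ge cTD^2$, which is the lower bound in Theorem~\ref{thm:main}(b).

\paragraph{Upper bounds.}
Every policy has $\Reg(T)\le NB^2T$. For Theorem~\ref{thm:main}(a), apply Proposition~\ref{prop:upper}(a) with $n=\lfloor\min\{M,\sqrt{T\log T}\}\rfloor$. For Theorem~\ref{thm:main}(b), the trivial bound suffices if $M<1$, with a warm start of length $0$. If $M\ge1$, apply Proposition~\ref{prop:upper}(b) with $\varepsilon=M/(NT)$. Theorem~\ref{thm:two} is Proposition~\ref{prop:upper}(c). \qed

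\end{document}
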